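\documentclass{article}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\HH{\mathbb H}
\def\dif{\mathrm d}
\def\ep{\varepsilon}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\A{\mathcal A}
\def\one{\mathbf 1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title{An index theorem for irreversible investment\\ with learning from the past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a risk-neutral investor who gradually and irreversibly acquires one project, and whose information depends on the date and on the share currently held. For an arbitrary right-continuous two-parameter filtration and an arbitrary integrable marginal profit, we show that a single index solves the problem for all investment costs at once. On finite grids we prove a converse: an index exists for every project if and only if the investor's information does not depend on when the share was acquired. Otherwise there are projects in which a higher cost brings investment forward. We then solve the continuous Brownian problem left open by Tolonen-Weckstr\"om. We allow any continuous increasing marginal cost and any integrable prior with mass on both sides of the range of costs. The optimal strategy is unique, it is described by a continuous boundary, and it moves only by jumps, although there are no fixed costs.
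\end{abstract}

\section{Introduction}\label{ch1}

An investor buys a project piece by piece, can never sell, and does not know what the project is worth. Waiting brings public news, while buying opens the project's archives. Tolonen-Weckstr\"om \cite{TW} calls the second channel \textbf{learning from the past}. In his model the unknown value $\mu$ is the drift of
\begin{equation}\label{obs}
X_t=\mu t+\sigma W_t,\qquad t\in\R,
\end{equation}
where $W$ is a two-sided Brownian motion. An investor who holds the share $U_t\in[0,1]$ at time $t$ has seen $X$ on $[-\delta U_t,t]$, and chooses the increasing process $U$ to maximize
\begin{equation}\label{objective}
\E\left[\int_{[0,\infty)}e^{-rt}\mu\,\dif U_t\right].
\end{equation}
The problem is solved in \cite{TW} when $\mu$ takes two values and the project is bought in $N$ equal tranches. Both the formulation and the solution of the continuous problem are left open.

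There is a broader question behind this one. When information is exogenous, irreversible investment with concave profits has a general solution that needs no Markov structure \cite{BK,BEK,RS}. When investment generates information, the solutions in \cite{LBD,LMS,TW} rest on two-point priors and explicit differential equations. For which kinds of endogenous learning is there a general theory?

We show that the decisive feature of \eqref{obs} is \textbf{path independence}. What the investor knows is determined by the date $t$ and the share $u$, regardless of when the share was bought, because a late buyer can still read the archives. Such information is a two-parameter filtration $(\F_{t,u})$. We obtain three results.

First, for every right-continuous $(\F_{t,u})$ and every integrable marginal profit, there is an adapted random field $\xi$ such that, for every unit cost $C$, it is optimal to hold at time $t$ the units $u$ with
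\begin{equation*}
\xi(t,u)>C
\end{equation*}
(Theorem~\ref{thm:index}). No Markov property, concavity, or independence between the archives and the news is needed. In particular, a lower cost accelerates investment along almost every realization of the data, even though it changes which data the investor sees.

Second, on a finite grid of dates and tranches, this property characterizes learning from the past (Theorem~\ref{thm:converse}). If information is path independent, each decision is governed by an index with a max--min formula. If it is not, there are tranche sizes and profits for which a rise in the cost strictly increases the probability that a given tranche is held at a given date.

Third, we solve the continuous problem \eqref{obs}--\eqref{objective}, with $\mu$ replaced by $\mu-c(u)$ for a continuous increasing marginal cost $c$ (Theorem~\ref{thm:brownian}). The prior is any integrable law with mass below $c(0)$ and above $c(1)$. The unique optimal strategy buys exactly when the accumulated observation exceeds a continuous boundary. For every $\delta>0$, however small, it is the sum of its jumps. Learning from the past therefore produces lumpy investment without fixed costs, even under strictly decreasing returns.

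\subsection{Related literature}

Investment timing with an unknown two-valued drift is studied in \cite{DMV}. In the learning-by-doing models \cite{LBD,LMS}, the share held determines the precision of \emph{future} observations, so information is path dependent. Those articles find threshold strategies for particular payoffs. This is consistent with our converse, which concerns all payoffs.

Theorem~\ref{thm:index} has two one-parameter ancestors. If $\F_{t,u}$ does not depend on $u$ and profits are concave, we are in the setting of the Bank--El Karoui representation \cite{BEK,RS}. If nothing depends on $t$, we have a one-armed bandit, solved by the lower envelope of the Gittins index \cite{Git,EKK}. The notion of indexability in Theorem~\ref{thm:converse} follows Whittle \cite{Whi}. A different indexable class with endogenous learning is found in \cite{FH}.

Our strategies are the optional increasing paths of Walsh \cite{Wal}; see also \cite{MV}. Existence of optimal paths for two-armed bandits over a general two-parameter filtration is due to Dalang \cite{Dal}. The construction of a function from optimal sets in a $\sigma$-lattice, and its description as a projection, are due to Brunk \cite{Bru} and Johansen \cite{Joh}, and max--min formulas are classical in isotonic regression \cite{RWD}. Our contribution in Theorem~\ref{thm:index} is to show that investment with path-independent learning has this structure; we include the short lattice arguments for completeness. The comparison argument follows Topkis \cite{Top}, and its application to discounting parallels a result of Quah and Strulovici \cite{QS} for stopping problems.

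A time change turns the Brownian model into a control problem with bounded velocity and finite fuel, related to \cite{BSW} and to continuous swing options \cite{BD}. With a general prior this problem has three state variables. The main step in its solution is a Harnack-type inequality in the unknown drift, which yields a Lipschitz bound for the boundary.

\subsection{Structure of the article}

Section~\ref{ch2} defines admissible strategies. Section~\ref{ch3} constructs the candidate index, and Section~\ref{ch4} studies the boundary in the Brownian model. The three theorems are proved in Section~\ref{ch5}. Section~\ref{ch6} derives comparative statics and the convergence of the model with $N$ tranches.

\section{Problem set-up}\label{ch2}

Monotonicity is meant in the weak sense unless stated otherwise. Let $(\Omega,\F,\P)$ carry $\sigma$-algebras $\F_{t,u}$, $t,u\ge0$, that increase in each index and satisfy $\F_{t,u}=\bigcap_{\eta>0}\F_{t+\eta,u+\eta}$. We interpret $\F_{t,u}$ as the information of an investor who holds the share $u$ at time $t$.

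A \emph{strategy} is an increasing right-continuous process $U$ with values in $[0,1]$ and $U_t=0$ for $t<0$. It is \emph{admissible} if
\begin{equation}\label{admissible}
\{U_t>u\}\in\F_{t,u}\qquad\text{for all }t\ge0,\ u\in[0,1).
\end{equation}
Thus the decision to go beyond $u$ uses only what is known at $u$. The definition is not circular, and it lets the investor stop a purchase midway in response to what it reveals.

One could instead require the investor's route through the $(t,u)$-plane to be non-anticipating. This gives the same class. Fix $\delta>0$, fill in the jumps of the graph of $U$ with vertical segments, and parametrize the resulting curve from the origin as
\begin{equation}\label{gamma}
\gamma_s=(T_s,u_s),\qquad T_s+\delta u_s=s,\qquad s\ge 0.
\end{equation}

\begin{lem}\label{lem:path}
A strategy is admissible if and only if every $\gamma_s$ is a stopping point, that is, $\{T_s\le t,\ u_s\le u\}\in\F_{t,u}$ for all $t,u\ge0$.
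\end{lem}
\begin{proof}
The event is empty if $s>t+\delta u$. Otherwise it equals $\{\delta U_t\ge s-t\}\cap\{U_{(s-\delta u)-}\le u\}$, which lies in $\F_{t,u}$ under \eqref{admissible}. Conversely, for any $\eta>0$, we have $U_t>u$ exactly when $\gamma$ meets $[0,t]\times(u,u+\eta)$. By continuity, this is decided by those $\gamma_s$, $s\in\mathbb Q$, that lie in $[0,t+\eta)\times[0,u+\eta)$. Hence $\{U_t>u\}\in\F_{t+\eta,u+\eta}$.
\end{proof}

Let $r>0$, and equip $S=\Omega\times[0,\infty)\times[0,1)$ with the probability measure
\[
\lambda=\P\otimes re^{-rt}\dif t\otimes\dif u .
\]
The marginal profit is any $f\in L^1(\lambda)$, not necessarily adapted. Unit $u$ costs $C\in\R$ and, once bought, earns at the rate $rf(t,u)$. The investor maximizes
\begin{equation}\label{payoff}
J_C(U)=\E\left[\int_0^\infty re^{-rt}\int_0^{U_t}f(t,u)\,\dif u\,\dif t-C\int_{[0,\infty)}e^{-rt}\dif U_t\right]
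=\int_{\{u<U_t\}}(f-C)\,\dif\lambda
\end{equation}
over admissible strategies. We denote the supremum by $V(C)$. For $f=\mu$ and $C=0$, the payoff is \eqref{objective}. The \emph{$N$-tranche model} is the restriction to strategies with values in $\{0,1/N,\dots,1\}$.

The set-up covers, for example, a hidden state that changes over time, and the acquisition of plants that hand over their full records and keep reporting afterwards. The following special case is needed only in Section~\ref{ch4} and Theorem~\ref{thm:brownian}. We normalize $\sigma=1$ by scaling.

\begin{assumpt}[Brownian model]\label{ass}
The process $X$ is given by \eqref{obs} on the canonical space, with $\sigma=1$ and $\mu$ independent of $W$. For some $\delta>0$, $(\F_{t,u})$ is the right-continuous version of $\sigma(X_q:-\delta u\le q\le t)$. Moreover, $C=0$ and $f=\mu-c(u)$, where $c:[0,1]\to\R$ is continuous and increasing, and
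\[
\E|\mu|<\infty,\qquad \P(\mu<c(0))>0,\qquad \P(\mu>c(1))>0.
\]
\end{assumpt}

\section{Finding a candidate solution}\label{ch3}

We describe a strategy by the set below its graph. Call a measurable set $A\subset S$ a \emph{region} if its sections $A_{t,u}=\{\omega:(\omega,t,u)\in A\}$ belong to $\F_{t,u}$, increase in $t$ and decrease in $u$. Let $\A$ be the family of regions.

\begin{lem}\label{lem:lattice}
The family $\A$ contains $\emptyset$ and $S$, and is closed under countable unions and intersections. If $U$ is admissible, then $\{u<U_t\}\in\A$. Every region is of this form up to a $\lambda$-null set.
\end{lem}
\begin{proof}
Only the last claim needs an argument. Let $U_t=\lim_{t'\downarrow t}\int_0^1\one_{A_{t',u}}\dif u$. Then $A=\{u<U_t\}$ almost everywhere. For every large $n_0$,
\[
\{U_t>u\}=\bigcup_{n\ge n_0}\bigcap_{k\ge n_0}A_{t+1/k,\,u+1/n},
\]
so \eqref{admissible} follows from right-continuity of the filtration.
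\end{proof}

By right-continuity of the paths, inclusion of regions almost everywhere means that the strategies are ordered at all times, almost surely. Lemma~\ref{lem:lattice} is where path independence enters. It says that the minimum of two admissible strategies is admissible, although it gathers less information than either.

For $g\in L^1(\lambda)$ and $A\in\A$, put
\[
d_g(A)=\sup_{B\in\A}\int_Bg\,\dif\lambda-\int_Ag\,\dif\lambda,
\]
and call $A$ \emph{$g$-optimal} if $d_g(A)=0$.

\begin{lem}\label{lem:exist}
If $\sum_nd_g(A_n)<\infty$, then $\limsup A_n$ and $\liminf A_n$ are $g$-optimal. In particular, a $g$-optimal region exists.
\end{lem}
\begin{proof}
We have $d_g(A\cup B)+d_g(A\cap B)=d_g(A)+d_g(B)$, and all terms are nonnegative. By induction and dominated convergence, both $d_g(\bigcup_{n\ge k}A_n)$ and $d_g(\bigcap_{n\ge k}A_n)$ are at most $\sum_{n\ge k}d_g(A_n)$. Let $k\to\infty$.
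\end{proof}

\begin{lem}\label{lem:compare}
Let $\phi\ge0$ be a bounded function on $S$ with $\{\phi\le a\}\in\A$ for all $a$, and let $g,g'\in L^1(\lambda)$ satisfy $g'\ge\phi g$. If $A$ is $g$-optimal and $A'$ is $g'$-optimal, then $A\cup A'$ is $g'$-optimal, and $g'=\phi g$ almost everywhere on $A\setminus A'$.
\end{lem}
\begin{proof}
Comparing $A$ with $A\cap B$ gives $\int_{A\setminus B}g\,\dif\lambda\ge0$ for every region $B$. Take $B=A'\cup\{\phi\le a\}$ and integrate over $a\ge0$. This gives the first inequality in
\[
0\le\int_{A\setminus A'}\phi g\,\dif\lambda\le\int_{A\setminus A'}g'\,\dif\lambda\le0 .
\]
The last one follows by comparing $A'$ with $A\cup A'$. Hence equality holds throughout.
\end{proof}

For each rational $a$, choose an $(f-a)$-optimal region $A^a$. Our candidate index is
\begin{equation}\label{xi}
\xi(\omega,t,u)=\sup\{a\in\mathbb Q:(\omega,t,u)\in A^a\}.
\end{equation}
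Since $\{\xi>C\}=\bigcup_{a>C}A^a$, it belongs to the cone $\mathcal K$ of measurable fields that are adapted to $(\F_{t,u})$, increasing in $t$ and decreasing in $u$.

\section{Study of the boundary in the Brownian model}\label{ch4}

Assumption~\ref{ass} is in force in this section. The parameter $s$ in \eqref{gamma} is then the total length of the data seen. We study an auxiliary problem that runs on this clock, in the variable $z=e^{r\delta u}$. It is identified with the investor's problem in the proof of Theorem~\ref{thm:brownian}.

Let $\nu$ be the law of $\mu$ and $\HH=(0,\infty)\times\R$. For $(s,y)\in\HH\cup\{(0,0)\}$, define the posterior and its mean by
\[
\nu_{s,y}(\dif m)\propto e^{my-m^2s/2}\nu(\dif m),\qquad M(s,y)=\int m\,\nu_{s,y}(\dif m).
\]
On $\HH$, all moments of $\nu_{s,y}$ are locally bounded, $M$ is smooth, and $M_y>0$ because it is the posterior variance. Let $(Y_q)_{q\ge0}$ be a Brownian motion started at $y$ with an independent drift of law $\nu_{s,y}$. Then $(s+q,Y_q)$ is Markov and $M_q:=M(s+q,Y_q)$ is a martingale.

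Put $\bar z=e^{r\delta}$. For $z\in[\frac12,\bar z]$, let
\[
k(z)=c\left(\frac{(\log z)^+}{r\delta}\right),\qquad F(m,z)=\int_1^z(m-k(x))\,\dif x .
\]
The function $F$ is affine in $m$ and concave in $z$. Levels $z<1$ serve only to make $z=1$ an interior point. A \emph{control} is an absolutely continuous process with
\begin{equation}\label{constraints}
Z_0=z,\qquad 0\le\dot Z\le rZ,\qquad Z\le\bar z,
\end{equation}
adapted to some right-continuous filtration $(\G_q)$ in which $(s+q,Y_q)$ is Markov with the same transitions. It is \emph{natural} if it is adapted to $Y$. Define
\begin{equation}\label{aux}
v(s,y,z)=\sup_{Z\text{ natural}}\E\int_0^\infty e^{-rq}F(M_q,Z_q)\,\dif q .
\end{equation}
We write $\E_m$ for expectation when the drift equals $m$. If a natural control is written as a functional of $Y-y$, its payoff is
\begin{equation}\label{mixture}
\int j(m)\,\nu_{s,y}(\dif m),\qquad j(m)=\E_m\int_0^\infty e^{-rq}F(m,Z_q)\,\dif q,
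\end{equation}
and $j$ does not depend on $(s,y)$.

\begin{lem}\label{lem:value}
\begin{enumerate}[(i)]
\item The supremum in \eqref{aux} is attained. The function $v$ is concave in $z$ and locally Lipschitz on $\HH\times[\frac12,\bar z]$.
\item No control has a payoff above $v$. If $\tau$ is a bounded stopping time with $s+\tau>0$, a control started at time $\tau$ has conditional payoff at most $v(s+\tau,Y_\tau,Z_\tau)$. Equality holds for the continuation of an optimal control.
\item On $\HH\times(\frac12,\bar z)$, the derivative $v_z$ exists and is continuous. If $Z$ is optimal and $\zeta$ is its hitting time of $\bar z$, then
\begin{equation}\label{vz}
zv_z(s,y,z)=\E\int_0^\zeta e^{-rq}Z_q\,(M_q-k(Z_q))\,\dif q .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(i) The constraints are linear and the payoff is concave, so $v$ is concave in $z$. By Mazur's lemma, convex combinations of a maximizing sequence converge $\P\otimes\dif q$-almost everywhere. The limit has a version satisfying \eqref{constraints}, and it is optimal by dominated convergence. Every natural control has the form $\min(ze^{\alpha_q},\bar z)$, where $\alpha$ is an adapted functional of $Y-y$ with $\alpha_0=0$ and $0\le\dot\alpha\le r$. By \eqref{mixture}, its payoff is locally Lipschitz in $(s,y,z)$, uniformly in $\alpha$.

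(ii) Replace $Z$ by its conditional expectation given the path of $Y$. The result is natural by the Markov property, satisfies \eqref{constraints}, and has no lower payoff by Jensen's inequality. The same argument applies conditionally on $\G_\tau$. By the uniform Lipschitz bound, countably many functionals $\alpha$ suffice to come within $\ep$ of $v$ at every state. They can be pasted onto any control at $\tau$, which gives the equality.

(iii) Let $\hat Z_q=Z_qe^{r(q-\zeta)^+}$. The control $\min(z'\hat Z/z,\bar z)$ starts from $z'$. Its payoff is a minorant of $v(s,y,z')$ that touches at $z'=z$. Since $\hat Z_q\ne\bar z$ for $q\ne\zeta$, dominated convergence shows that the minorant is differentiable there, with the derivative claimed in \eqref{vz}. A concave function touched from below in this way has the same derivative. Finally, $v_z$ is both the supremum of its continuous right difference quotients and the infimum of the left ones, so it is continuous.
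\end{proof}

The next lemma lets an investor who is behind catch up with one who is ahead.

\begin{lem}\label{lem:pair}
For $z<z'$ there are optimal natural controls $Z$ and $Z'$, started from $z$ and $z'$, such that $w_q=e^{-rq}(Z'_q-Z_q)$ is nonnegative and decreasing, and
\begin{equation}\label{tail}
\int_q^\infty w_p\,\dif p\le Kw_q\quad\text{for all }q\ge0,\qquad K=2\bar z/r .
\end{equation}
\end{lem}
\begin{proof}
Take optimal natural controls $Z^1$ and $Z^2$ from $z$ and $z'$. Passing to their minimum and maximum preserves the total payoff, so we may assume $Z^1\le Z^2$. Put $\Sigma=Z^1+Z^2$. Let $Z$ solve $\dot Z=\min(rZ,\dot\Sigma)$, $Z_0=z$, until it meets $\Sigma/2$, and let $Z=\Sigma/2$ afterwards. Put $Z'=\Sigma-Z$.

Since $\dot Z^1\le\min(rZ^1,\dot\Sigma)$, comparison gives $Z^1\le Z\le Z'\le Z^2$. Before the meeting time, $\dot Z'=(\dot\Sigma-rZ)^+\le rZ'$. Hence $Z$ and $Z'$ are controls. By concavity of $F$ their total payoff is at least that of $Z^1$ and $Z^2$, so both are optimal.

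Before the meeting time, either $\dot Z'=0$ or $\dot Z=rZ$, so $Z'/Z$ decreases. As $e^{-rq}Z_q$ also decreases, so does $w_q=e^{-rq}Z_q(Z'_q/Z_q-1)$. The same formula gives $w_{q+p}\le2\bar ze^{-rp}w_q$, and \eqref{tail} follows.
\end{proof}

\begin{lem}\label{lem:local}
Let $w\ge0$ be a bounded, continuous, decreasing, adapted process satisfying \eqref{tail}, and let $\beta$ be a standard Brownian motion in the same filtration. For $a>0$, put $\rho=a^2\wedge\inf\{q:|\beta_q|=a\}$. Then
\[
\E\int_0^\infty w_q\,\dif q\le\left(1+\frac{2K}{a^2}\right)\E\int_0^\rho w_q\,\dif q .
\]
\end{lem}
\begin{proof}
Since $\beta_\rho^2+\rho\ge a^2$ and $\dif w\le0$, It\^o's formula gives
\[
a^2\E[w_\rho]\le\E[w_\rho(\beta_\rho^2+\rho)]\le2\,\E\int_0^\rho w_q\,\dif q.
\]
Now apply \eqref{tail} at $\rho$.
\end{proof}

The following estimate is the key to the section. Its constants stay bounded as $z'\downarrow z$.

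\begin{prop}\label{prop:zero}
For $\frac12\le z<z'\le\bar z$, let $\Delta(s,y)=v(s,y,z')-v(s,y,z)$. For each $s>0$, the function $\Delta(s,\cdot)$ is strictly increasing and has a zero $y_{z,z'}(s)$. On compact subintervals of $(0,\infty)$, the functions $y_{z,z'}$ are bounded and Lipschitz, uniformly in $z$ and $z'$.
\end{prop}
\begin{proof}
Fix $(s,y)\in\HH$ and take $Z,Z',w$ from Lemma~\ref{lem:pair}, as functionals of $Y-y$. The laws for different drifts are equivalent on finite horizons, so the pathwise properties of $w$ hold for every drift. Put $R(m)=\E_m\int_0^\infty w_q\,\dif q>0$.

\emph{Step 1: a Harnack inequality.} Apply Lemma~\ref{lem:local} under the drift $m$, with $\beta_q=Y_q-y-mq$ and $a=1/(1+|m-m'|)$. Up to time $\rho$, the likelihood ratio of $m'$ to $m$ satisfies
\[
\exp\big((m'-m)\beta_q-(m'-m)^2q/2\big)\ge e^{-3/2}.
\]
Hence $R(m)\le\kappa(m-m')R(m')$, where $\kappa(x)=e^{3/2}(1+2K)(1+|x|)^2$. In particular,
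\begin{equation}\label{harnack}
R(0)/\kappa(m)\le R(m)\le\kappa(m)R(0).
\end{equation}

\emph{Step 2: the sign for large $|y|$.} By \eqref{mixture}, $\Delta(s,y)=\int D\,\dif\nu_{s,y}$, where
\[
D(m)=\E_m\int_0^\infty e^{-rq}\big(F(m,Z'_q)-F(m,Z_q)\big)\dif q .
\]
Since $c(0)\le k\le c(1)$,
\begin{equation}\label{Dbounds}
(m-c(1))R(m)\le D(m)\le(m-c(0))R(m).
\end{equation}
By \eqref{harnack}, $\Delta(s,y)$ is therefore at least a positive multiple of
\[
\int\left[\frac{(m-c(1))^+}{\kappa(m)}-(m-c(1))^-\kappa(m)\right]e^{(m-c(1))y-m^2s/2}\,\nu(\dif m).
\]
As $y\to\infty$, the positive term tends to infinity and the negative term stays bounded, locally uniformly in $s>0$. So $\Delta>0$ for large $y$, and symmetrically $\Delta<0$ for large $-y$. These bounds do not involve $z$ or $z'$.

\emph{Step 3: the derivative in $s$.} Let $Q\subset\HH$ be a compact rectangle containing $(s,y)$. The positive constants $K_1,K_2,\dots$ below depend on $Q$, but not on $(s,y)$, $z$ or $z'$. The payoff of a fixed optimal control is a minorant of $v$ that touches it at $(s,y)$, so their partial derivatives agree whenever both exist. By \eqref{mixture}, \eqref{harnack} and \eqref{Dbounds}, almost everywhere on $Q$,
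\begin{equation}\label{Ds}
|\Delta_s|=\tfrac12\left|\operatorname{Cov}_{\nu_{s,y}}(m^2,D(m))\right|\le K_1R(0).
\end{equation}

\emph{Step 4: the derivative in $y$.} We now fix the controls as functionals of the innovations Brownian motion $\beta$ (see \cite{LS}), defined by
\[
Y_q=y+\int_0^qM(s+p,Y_p)\,\dif p+\beta_q .
\]
Solve this equation with the same $\beta$ for all initial values. As $M$ is smooth, the solutions are pathwise unique, ordered and continuously differentiable in $y$. They are almost surely global for rational $y$, and hence for all $y$. Moreover,
\[
\partial_yM_q=M_y(s+q,Y_q)\exp\left(\int_0^qM_y(s+p,Y_p)\,\dif p\right)\ge M_y(s+q,Y_q).
\]
We have $\E\int_0^\infty re^{-rq}M_q\,\dif q=M(s,y)$ for all $y$. Tonelli's theorem then gives $\E\int_0^\infty re^{-rq}\partial_yM_q\,\dif q=M_y(s,y)$ for almost every $y$. At such $y$, the nonnegative difference quotients of $M_q$ converge in $L^1(\P\otimes e^{-rq}\dif q)$ by Scheff\'e's lemma. The touching argument thus gives, for every $s$ and almost every $y$,
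\[
\Delta_y=\E\int_0^\infty w_q\,\partial_yM_q\,\dif q .
\]
Let $Q'=Q+[0,1]\times[-1,1]$, choose $a>0$ with $a+a^2\max_{Q'}|M|<1$, and define $\rho$ as in Lemma~\ref{lem:local}. Up to time $\rho$, the process $(s+q,Y_q)$ stays in $Q'$, where $M_y$ is bounded away from zero. Lemma~\ref{lem:local} and \eqref{harnack} give
\begin{equation}\label{Dy}
\Delta_y\ge K_2\,\E\int_0^\rho w_q\,\dif q\ge K_3\int R\,\dif\nu_{s,y}\ge K_4R(0)>0 .
\end{equation}

\emph{Step 5: conclusion.} By \eqref{Dy} and Step 2, $\Delta(s,\cdot)$ is strictly increasing and its zero is locally bounded, uniformly in $z,z'$. By \eqref{Ds} and \eqref{Dy}, $|\Delta_s|\le L\Delta_y$ almost everywhere on $Q$, with $L=K_1/K_4$. Being Lipschitz, $\Delta$ increases on $Q$ in both directions $(\pm1,L)$. If $Q$ is chosen so large that the zeros over a given compact interval lie in its interior, then $y_{z,z'}$ is $L$-Lipschitz on that interval.
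\end{proof}

Define the boundary by
\begin{equation}\label{boundary}
b(s,z)=\inf_{z'>z}y_{z,z'}(s)\quad\text{for }\tfrac12<z<\bar z,\qquad b(s,\bar z)=\infty .
\end{equation}
For $z<\bar z$ it is locally bounded and locally Lipschitz in $s>0$, uniformly in $z$. By concavity,
\begin{equation}\label{signs}
v_z(s,y,z)>0\iff y>b(s,z),\qquad\quad y<b(s,z-)\implies v_z(s,y,z)<0 .
\end{equation}
Indeed, the equivalence is immediate from \eqref{boundary}. With Lemma~\ref{lem:value}, it shows that $b$ is increasing and right-continuous in $z$. If $y<b(s,z-)$, then $y<y_{z'',z}(s)$ for some $z''<z$. Thus $v(s,y,z)<v(s,y,z'')$, which gives the implication.

\begin{prop}\label{prop:feedback}
\begin{enumerate}[(i)]
\item Every optimal control started from $(s,y)\in\HH\cup\{(0,0)\}$ and $z>\frac12$ almost surely satisfies
\begin{equation}\label{feedback}
\dot Z_q=rZ_q\one_{\{Y_q>b(s+q,Z_q)\}}\qquad\text{for almost every }q .
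\end{equation}
For each path of $Y$, this equation has at most one solution with $Z_0=z$.
\item The function $b$ is continuous on $(0,\infty)\times(\frac12,\bar z)$. There, $b(s,z)$ is the only zero of $v_z(s,\cdot,z)$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Fix $q>0$, and consider the $\G_q$-measurable event that $Z_{q+p}>Z_q$ for all $p>0$. On this event, for small $\ep$, the control $Z_{q+p}\vee(Z_q+\ep)$, $p\ge0$, starts from $Z_q+\ep$. It differs from $Z_{q+p}$ by at most $\ep$, and only on a time interval that shrinks to a point as $\ep\downarrow0$. Its conditional payoff is therefore $v(s+q,Y_q,Z_q)+o(\ep)$. Lemma~\ref{lem:value}(ii) gives $v_z(s+q,Y_q,Z_q)\ge0$.

Next consider the event that $Z_q<\bar z$ and $Z_{q+p}<Z_qe^{rp}$ for all $p>0$. The control $Z_{q+p}\wedge\big((Z_q-\ep)e^{rp}\big)$ differs from $Z_{q+p}$ by at most $2\bar z\ep$, again on a shrinking interval. In the same way, $v_z(s+q,Y_q,Z_q)\le0$. By \eqref{signs} and Fubini's theorem, for almost every $(\omega,q)$,
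\begin{equation}\label{necessary}
\dot Z_q>0\implies Y_q\ge b(s+q,Z_q-),\qquad
\dot Z_q<rZ_q\implies Y_q\le b(s+q,Z_q),
\end{equation}
where the left limit is taken in the second argument of $b$.

By the uniform Lipschitz bound, if $b(s,\cdot)$ jumps at a level $z<\bar z$ for some $s$, then it does so for a rational $s$. There are thus only countably many such levels, and $\dot Z=0$ almost everywhere while $Z$ is at one of them. So the left limit in \eqref{necessary} can be dropped.

For $q>0$ and before $Z$ reaches $\bar z$, the process $b(s+q,Z_q)$ is locally the sum of an increasing and a Lipschitz process. Hence $N_q=Y_q-b(s+q,Z_q)$ is locally a c\`adl\`ag semimartingale with $\dif\langle N^c\rangle_q=\dif q$. The occupation times formula \cite[Chapter IV]{Pro} gives $\int\one_{\{N_q=0\}}\dif q=0$. Together with \eqref{necessary}, this proves \eqref{feedback}.

The indicator in \eqref{feedback} decreases in $Z_q$. So $|\log Z-\log Z'|$ decreases for any two solutions, which gives uniqueness.

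(ii) Suppose that the open set $O=\{(s,y):b(s,z-)<y<b(s,z)\}$ is nonempty for some $z\in(\frac12,\bar z)$. By \eqref{signs} and continuity of $v_z$, we have $v_z(\cdot,\cdot,z)=0$ on $O$. As $M_y>0$, there is a compact rectangle in $O$ on which $M-k(z)$ has no zero. Start in its interior and let $\tau$ be the exit time. By (i), optimal controls from any $z'\ge z$ are constant until $\tau$, so
\[
v(s,y,z')=\E\left[\int_0^\tau e^{-rq}F(M_q,z')\,\dif q+e^{-r\tau}v(s+\tau,Y_\tau,z')\right].
\]
The right derivative at $z'=z$ gives $0=\E\int_0^\tau e^{-rq}(M_q-k(z))\,\dif q$, a contradiction. Hence $b$ is continuous in $z$, and jointly continuous by the Lipschitz bound. The last claim now follows from \eqref{signs}.
\end{proof}

\section{Main results}\label{ch5}

\subsection*{The index}

We return to the general setting of Section~\ref{ch2}. Let $\underline U^C$ and $\overline U^C$ be the strategies that Lemma~\ref{lem:lattice} associates with the regions $\{\xi>C\}$ and $\{\xi\ge C\}$.

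\begin{thm}\label{thm:index}
Let $(\F_{t,u})$ be any right-continuous two-parameter filtration, let $f\in L^1(\lambda)$, and define $\xi\in\mathcal K$ by \eqref{xi}.
\begin{enumerate}[(i)]
\item For every $C\in\R$, the strategies $\underline U^C$ and $\overline U^C$ are optimal, and every optimal strategy lies between them almost surely. The optimal strategy is unique for all but countably many $C$.
\item The index is integrable, and $V(C)=\int(\xi-C)^+\dif\lambda$.
\item For a region $A$ of positive measure, let
\[
\theta(A)=\inf\left\{\frac1{\lambda(A\setminus B)}\int_{A\setminus B}f\,\dif\lambda:\ B\in\A,\ \lambda(A\setminus B)>0\right\}.
\]
Up to null sets, $\xi$ is the smallest function that is at least $\theta(A)$ on $A$ for every such $A$. In particular, it does not depend on the choices made in \eqref{xi}.
\item If $f\in L^2(\lambda)$, then $\xi$ is the point of $\mathcal K\cap L^2(\lambda)$ nearest to $f$.
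\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $C<C'$. By Lemma~\ref{lem:compare} with $\phi=1$, a region that is optimal at the cost $C'$ is contained, almost everywhere, in every region that is optimal at $C$. Comparing with the regions $A^a$, we see that every optimal region at $C$ lies between $\{\xi>C\}$ and $\{\xi\ge C\}$. It also follows that $A^a$ converges almost everywhere to the first set as $a\downarrow C$, and to the second as $a\uparrow C$. Since $V$ is $1$-Lipschitz, both limits are optimal. They agree unless $\lambda(\xi=C)>0$.

(ii) By (i), $-\lambda(\xi>C)$ is a subgradient of the convex function $V$ at $C$. Also $0\le V(C)\le\int(f-C)^+\dif\lambda\to0$ as $C\to\infty$. Hence $V(C)=\int_C^\infty\lambda(\xi>a)\,\dif a$, which is the stated formula. Moreover, $\int(\xi\vee C)\,\dif\lambda=V(C)+C$ lies between $\int f\,\dif\lambda$ and $\int(f\vee C)\,\dif\lambda$. Letting $C\to-\infty$ shows that $\xi$ is integrable, with the same mean as $f$.

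(iii) If $\theta(A)>C$, then $A\setminus\{\xi>C\}$ is null, since otherwise adding $A$ would improve on $\{\xi>C\}$. So $\xi\ge\theta(A)$ on $A$. Conversely, optimality gives $\theta(\{\xi>a\})\ge a$ whenever this region has positive measure. Any function with the stated property is therefore at least $a$ on $\{\xi>a\}$, for every rational $a$.

(iv) By (i) and (ii), $\int_{\{\xi>C\}}(f-\xi)\,\dif\lambda=0$ for all $C$. So $\xi$ is the conditional expectation of $f$ given $\xi$ under $\lambda$. Hence $\xi\in L^2(\lambda)$ and $\int(f-\xi)\xi\,\dif\lambda=0$.

Let $A\in\A$ and $a<a'$. Comparing $\{\xi>a'\}$ with $\{\xi>a'\}\cup(A\cap\{\xi>a\})$ at the cost $a'$ gives $\int_{A\cap\{a<\xi\le a'\}}(f-a')\,\dif\lambda\le0$. Summing over partitions of $\R$ with mesh tending to zero, we get $\int_A(f-\xi)\,\dif\lambda\le0$. For $\eta\in\mathcal K\cap L^2(\lambda)$, the identity $\eta=\int_\R(\one_{\{\eta>a\}}-\one_{\{a<0\}})\,\dif a$ now gives $\int(f-\xi)\eta\,\dif\lambda\le0$. These are the conditions that characterize the projection onto a convex cone.
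\end{proof}

\begin{rem}\label{rem:sub}
Lemmas~\ref{lem:exist} and~\ref{lem:compare} and parts (i)--(iii) use only the first sentence of Lemma~\ref{lem:lattice}. They therefore also hold in the $N$-tranche model, where regions are constant in $u$ on each $[j/N,(j+1)/N)$, and on the finite grids below.
\end{rem}

\subsection*{Path independence is necessary}

To compare learning from the past with other forms of learning, we work on a finite grid. Fix dates $0=t_0<\dots<t_I=\infty$ and $N$ tranches. At a \emph{node} $(i,j)$, with $0\le i<I$ and $0\le j<N$, the date is $t_i$ and $j$ tranches are held. The investor either buys and moves up to $(i,j+1)$, or waits and moves right to $(i+1,j)$. Once $i=I$ or $j=N$, the path runs along the edge to $(I,N)$.

A \emph{history} $h$ is a path from the origin to a node. A \emph{learning technology} assigns to each history a $\sigma$-algebra $\G_h$ that contains the null sets and grows when $h$ is prolonged. A strategy makes a $\G_h$-measurable move after each $h$. This framework includes learning-by-doing and information that arrives with a delay.

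A \emph{project} consists of tranche sizes $a_0,\dots,a_{N-1}>0$ with sum one, and integrable random variables $f_x$ indexed by the nodes. A path \emph{holds} $x=(i,j)$ if tranche $j+1$ is owned during $[t_i,t_{i+1})$. As in \eqref{payoff}, the payoff is
\[
\E\sum_{x\text{ held}}p_x(f_x-C),\qquad p_{(i,j)}=(e^{-rt_i}-e^{-rt_{i+1}})a_j .
\]
Optimal continuations exist after every history, by backward induction.

\begin{thm}\label{thm:converse}
For a learning technology on a finite grid, the following are equivalent.
\begin{enumerate}[(a)]
\item \emph{Path independence:} $\G_h$ depends only on the endpoint of $h$.
\item \emph{Indexability:} for every project and history $h$ there is a random variable $\Gamma_h$ such that, for each $C$, buying is optimal after $h$ exactly on $\{\Gamma_h\ge C\}$, up to null sets.
\item \emph{Law of demand:} for every project and all $C<C'$, there are optimal strategies at the two costs such that no node is held with larger probability at $C'$ than at $C$.
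\end{enumerate}
In this case one can take
\begin{equation}\label{maxmin}
\Gamma_h=\operatorname*{ess\,sup}_A\ \operatorname*{ess\,inf}_B\
\frac{\E\big[\sum_{x\in A\setminus B}p_xf_x\,\big|\,\G_h\big]}{\E\big[\sum_{x\in A\setminus B}p_x\,\big|\,\G_h\big]} .
\end{equation}
Here $A$ and $B$ range over the random sets of nodes held by continuations of $h$ that begin by buying and by waiting, respectively.
\end{thm}
\begin{proof}
Assume (a), and write $\F_{i,j}$ for the information at $(i,j)$. A path holds $(i,j)$ exactly when it leaves the rectangle $[0,i]\times[0,j]$ by an upward step. This is decided by moves made in the rectangle, so it is an event in $\F_{i,j}$. Thus the held set is a region: it is adapted, increases in $i$ and decreases in $j$. Conversely, every region is the held set of the strategy that buys exactly at its nodes. Theorem~\ref{thm:index}(i) and Remark~\ref{rem:sub} now give (c).

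The same identification applies to the continuations of $h$. Fix $C$, and put $J(A)=\E[\sum_{x\in A}p_x(f_x-C)\mid\G_h]$ for any random set $A$ of nodes. Let $A^*$ and $B^*$ be best among the continuations that begin by buying and by waiting, and let $d=J(A^*)-J(B^*)$. For $A$ and $B$ as in \eqref{maxmin}, the continuation $A^*\cap B$ begins by waiting and $A\cup B^*$ begins by buying. Hence
\[
J(A^*\setminus B)=J(A^*)-J(A^*\cap B)\ge d,\qquad
J(A\setminus B^*)=J(A\cup B^*)-J(B^*)\le d .
\]
The denominators in \eqref{maxmin} lie in $(0,1]$. So $\Gamma_h\ge C$ on $\{d\ge0\}$, and $\Gamma_h\le C+d<C$ on $\{d<0\}$. This proves (b) and \eqref{maxmin}.

Now suppose that (a) fails. We construct a project that violates both (b) and (c). Any two paths with the same endpoint are connected by a sequence of flips of one corner. So there are histories $h,h'$ with a common endpoint $x^*$ and $\G_h\ne\G_{h'}$ that differ in a single corner: at some node $x$, the history $h$ goes up and then right, while $h'$ goes right and then up. Let $h_0$ be their common part up to $x$. Take an event $H$ that belongs to exactly one of $\G_h$ and $\G_{h'}$, and put
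\[
G(C)=\E\Big[\big(\P(H\mid\G_h)-C\big)^+-\big(\P(H\mid\G_{h'})-C\big)^+\,\Big|\,\G_{h_0}\Big].
\]
Then $G(0)=G(1)=0$. For $p\in[0,1]$ we have $(p-\frac12)^+\le p/2$, with equality only at $0$ and $1$. Exactly one of the two conditional probabilities is almost surely $\{0,1\}$-valued, so $\E G(\frac12)\ne0$.

Continue each of $h$ and $h'$ in both ways to $x^*+(1,1)$, and then along one fixed path to $(I,N)$. The four resulting paths differ only in whether they hold $x$ and $x^*$. Let $f_{x^*}=\one_H$, and let $f_x\in\{-1,2\}$ be a constant. At every other node, let $f=\Lambda$ if the four paths hold it and $f=-\Lambda$ otherwise. Given the tranche sizes, take $\Lambda$ so large that, for all $C\in[0,1]$ and all $\omega$, each of the four paths pays more than every other path. Optimal strategies then use only these paths, and the advantage of buying over waiting after $h_0$ is
\[
p_x(f_x-C)+p_{x^*}G(C).
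\]
The node $x^*$ belongs to a later tranche than $x$, so we can make $p_x/p_{x^*}$ as small as we like.

If $\E G(\frac12)>0$, take $f_x=-1$. The advantage is almost surely negative at $C=0$, and positive with positive probability at $C=\frac12$. If $\E G(\frac12)<0$, take $f_x=2$. The advantage is negative with positive probability at $C=\frac12$, and almost surely positive at $C=1$. In both cases (b) fails at $h_0$ and (c) fails at $x$.
\end{proof}

\subsection*{The Brownian model}

For an admissible strategy with graph \eqref{gamma}, the accumulated observation is
\[
Y_s=X_{T_s}-X_{-\delta u_s}.
\]

\begin{thm}\label{thm:brownian}
Let Assumption~\ref{ass} hold, and let $b$ be given by \eqref{boundary}.
\begin{enumerate}[(i)]
\item There is a unique optimal strategy $U^*$. It is the only admissible strategy for which, almost surely,
\begin{equation}\label{rule}
\delta\dot u_s=\one_{\{Y_s>b(s,\,e^{r\delta u_s})\}}\qquad\text{for almost every }s>0 .
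\end{equation}
\item On $(0,\infty)\times[1,\bar z)$, the boundary $b$ is finite, continuous, increasing in $z$ and locally Lipschitz in $s$. The value $b(s,z)$ is the only $y$ at which the right-hand side of \eqref{vz} vanishes.
\item Almost surely, $U^*$ is the sum of its jumps. Moreover, either $U^*\equiv0$ on $[0,\infty)$, or $U^*\equiv1$ on $[0,\infty)$, or $U^*$ has infinitely many jumps. The last case has positive probability.
\end{enumerate}
\end{thm}
\begin{proof}
Part (ii) was proved in Section~\ref{ch4}.

\emph{Step 1: every strategy gives a control.} Let $U$ be admissible, and let $\G_s$ consist of the events $E$ with $E\cap\{\gamma_s\le(t,u)\}\in\F_{t,u}$ for all $(t,u)$. Let $\P_m$ be the law of $X$ given $\mu=m$. On $\F_{t,u}$, its density with respect to $\P_0$ is
\[
L_{t,u}=\exp\big(m(X_t-X_{-\delta u})-m^2(t+\delta u)/2\big).
\]
This is a continuous two-parameter martingale, and $\gamma_s\le(s,1)$ is a stopping point by Lemma~\ref{lem:path}. Optional sampling \cite{Kur,Wal} gives $\E_0[L_{s,1}\mid\G_s]=L_{\gamma_s}$. So the density on $\G_s$ is $e^{mY_s-m^2s/2}$, and this process is a $\P_0$-martingale for every $m$.

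It follows that $Y$ is a $(\G_s)$-Brownian motion with drift $m$ under $\P_m$, and that the posterior of $\mu$ given $\G_s$ is $\nu_{s,Y_s}$. By continuity, the same holds for $(\G_{s+})$. Hence $Z_s=e^{r\delta u_s}$ is a control started from $(0,0,1)$. Substituting $s=t+\delta u$ in \eqref{payoff}, we get
\[
\delta J_0(U)=\E\int_0^\infty e^{-rs}\int_0^{u_s}r\delta e^{r\delta u}(\mu-c(u))\,\dif u\,\dif s
=\E\int_0^\infty e^{-rs}F(M_s,Z_s)\,\dif s .
\]
By Lemma~\ref{lem:value}(ii), $\delta V(0)\le v(0,0,1)$.

\emph{Step 2: the values agree.} Write an optimal natural control from $(0,0,1)$ as $e^{r\alpha_s}$, where $\alpha$ is a functional of $Y$ with $0\le\dot\alpha\le1$. For $\eta>0$, let $\alpha^\eta_0=0$. On $[n\eta,(n+1)\eta]$, let $\alpha^\eta$ grow at unit rate if $\alpha^\eta_{n\eta}+\eta\le\alpha_{n\eta}$, and keep it constant otherwise. By induction, $0\le\alpha-\alpha^\eta\le2\eta$.

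The investor can carry out this rule. At each step she reads a fresh stretch of length $\eta$, from the past in the first case and from the future in the second, and evaluates $\alpha$ on the accumulated observation. Each move uses only the data already read, so the strategy is admissible. By Step 1, its payoff times $\delta$ is that of $e^{r\alpha^\eta}$. Letting $\eta\downarrow0$ gives $\delta V(0)=v(0,0,1)$.

\emph{Step 3: uniqueness.} By Steps 1 and 2, an optimal strategy gives an optimal control, so it satisfies \eqref{rule} by Proposition~\ref{prop:feedback}. By the pathwise uniqueness in that proposition, every admissible strategy satisfying \eqref{rule} has $\delta u=\alpha(Y)$ almost surely. All such strategies are therefore optimal and have the same law. Theorem~\ref{thm:index} provides a smallest and a largest optimal strategy. They are ordered and equal in law, so they coincide. This proves (i).

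\emph{Step 4: jumps.} Let $\zeta=\inf\{s:u_s=1\}\ge\delta$ and $N_s=Y_s-b(s,Z_s)$, which is continuous on $(0,\zeta)$. By \eqref{rule}, the measure $\dif u_s$ is carried by the open set $\{N>0\}$, and $T$ is constant on each of its countably many components. Since $\dif U^*$ is the image of $\dif u_s$ under $T$, it is purely atomic.

If $N$ has no zero on $(0,\zeta)$, then $U^*\equiv0$ or $U^*\equiv1$. Otherwise, for some rational $s_0>0$, the first zero $\tau$ of $N$ from $s_0$ on lies before $\zeta$. By the law of the iterated logarithm at this stopping time, $(Y_s-Y_\tau)/(s-\tau)$ is unbounded above and below as $s\downarrow\tau$. For $s>\tau$ near $\tau$ and a local Lipschitz constant $L$,
\[
b(s,Z_s)\ge b(\tau,Z_\tau)-L(s-\tau).
\]
So $N$ takes negative values immediately after $\tau$, and $T_s>T_\tau$ for all $s>\tau$. If $u$ were constant just after $\tau$, then $b(s,Z_s)\le b(\tau,Z_\tau)+L(s-\tau)$ there. Then $N$ would take positive values, contradicting \eqref{rule}. So $u_s>u_\tau$ for all $s>\tau$ as well.

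Hence $U^*_t>U^*_{T_\tau}$ for all $t>T_\tau$. A right-continuous pure jump function with this property has infinitely many jumps. Finally, $(Y_{\delta/3},Y_{2\delta/3})$ has a positive density, and at these two times $b$ is bounded over $z<\bar z$. So $N$ changes sign with positive probability.
\end{proof}

\begin{rem}
The function $v$ depends on $(s,y)$ only through $\nu_{s,y}$. For a two-point prior, \eqref{rule} therefore says to buy when the posterior probability of the good state exceeds a continuous increasing function of the share held. For $c=0$, this is the boundary anticipated in the closing remark of \cite{TW}.
\end{rem}

\section{Sensitivity analysis}\label{ch6}

The following comparisons hold for an arbitrary right-continuous two-parameter filtration. They hold both in the continuous and in the $N$-tranche model.

\begin{prop}\label{prop:statics}
The largest optimal strategy increases, almost surely and at all times, under each of the following changes, provided that $f$ remains integrable.
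\begin{enumerate}[(i)]
\item The function $f-C$ increases pointwise.
\item The discount rate increases, with $f$ fixed.
\item A capacity constraint $U\le\bar u$ is relaxed.
\item In the case $f=\mu$, the measure $\P$ is replaced by a probability measure with density $\ell(\mu)$, where $\ell:\R\to(0,\infty)$ is increasing.
\end{enumerate}
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $g=f-C$. For (i), take $\phi=1$. For (ii), with the new rate $r'>r$, take $\phi=(r'/r)e^{-(r'-r)t}$ and $g'=\phi g$. For (iv), take $\phi=\ell(C)$ and $g'=\ell(\mu)(\mu-C)\ge\phi g$.

For (iii), let $A$ be optimal under the tighter constraint and $A'$ under the looser one. As $A\cap A'$ satisfies the tighter constraint, $\int_{A\setminus A'}g\,\dif\lambda\ge0$. So $A\cup A'$ is optimal under the looser one.
\end{proof}

By (iv), if buying at once is optimal for one prior, it is optimal for every prior that is larger in the likelihood ratio order. This is the one-sided structure established in \cite{TW}, here with no assumption on the signals. For the thresholds $b_n$ of that article, where $n$ tranches remain, (iii) gives $b_N\le\dots\le b_1$, and (ii) shows that each $b_n$ decreases in $r$. There, the bound $b_n\le b_1$ is proved and the dependence on $n$ and $r$ is studied numerically.

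We finish by letting the number of tranches grow.

\begin{prop}\label{prop:N}
Let $f=\mu$ be an integrable random variable, and let $V^N$ be the value of the $N$-tranche model. Then
\[
0\le V(C)-V^N(C)\le\frac{\E(\mu-C)^-}{N}.
\]
If the continuous problem has a unique optimal strategy $U^*$, then any optimal $N$-tranche strategies $U^N$ satisfy $\E\int_0^\infty e^{-rt}|U^N_t-U^*_t|\,\dif t\to0$.
\end{prop}
\begin{proof}
Let $A$ be an optimal region, and put $\psi(u)=\E\int_0^\infty re^{-rt}(\mu-C)\one_{A_{t,u}}\dif t$. For $0<\eta<1/N$, the sections $A_{t,(\lfloor Nu\rfloor/N-\eta)^+}$ define an $N$-tranche region. Its payoff, averaged over $\eta$, is $\psi(0)/N+\int_0^{1-1/N}\psi(u)\,\dif u$. Hence
\[
V(C)-V^N(C)\le\int_{1-1/N}^1(\psi(u)-\psi(0))\,\dif u .
\]
The integrand is at most $\E(\mu-C)^-$, because $A_{t,u}\subset A_{t,0}$.

Every subsequence of the regions of $U^N$ thus has a further subsequence to which Lemma~\ref{lem:exist} applies. Its upper and lower limits are both optimal, so both equal $A$ almost everywhere. Dominated convergence completes the proof.
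\end{proof}

In particular, the discrete strategies of \cite{TW} converge to the strategy of Theorem~\ref{thm:brownian} with $c=0$.

\begin{rem}
Three limitations should be noted. Theorem~\ref{thm:converse} is proved only on finite grids. Theorem~\ref{thm:brownian} identifies $b$ through the value function, and we do not claim that setting \eqref{vz} to zero has only one solution as an equation for an unknown boundary function. Finally, the argument is planar: a path is described by the region below it. Several projects with dependent archives would require a different idea.
\end{rem}

\end{document}
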